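# A short error analysis for functions of a Hermitian–definite pencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the forward error bounds of Bini, Fasi, and Iannazzo for computing $Af(A^{-1}B)$, with $A$ positive definite and $B$ symmetric, by the square root and Cholesky–Schur algorithms. As in their work, the bounds are of first order, are proved for real data, and assume a stable eigensolver and a stable evaluation of $f$. We read the computed factors as an exact diagonalization of a nearby pencil, so that one linearization covers both algorithms. The argument needs only $f\in C^1$, and its constants are no larger than the original ones. It also yields the algebraic properties of $Af(A^{-1}B)$ and bounds on its condition number.

## 1 Introduction

Let $f:\mathcal I\subset\mathbb R\to\mathbb C$. If $\Lambda$ is diagonal with diagonal entries in $\mathcal I$, the primary matrix function is given by $f(Z^{-1}\Lambda Z)=Z^{-1}f(\Lambda)Z$ (Higham, 2008). Thus

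$$\varphi(A,B):=Af(A^{-1}B)$$

makes sense whenever $A^{-1}B$ is diagonalizable with spectrum in $\mathcal I$. For nonsingular $X$ and $Z$, the definition reads

$$\varphi(XZ,X\Lambda Z)=Xf(\Lambda)Z. \tag{1.1}$$

The case of interest is that of a Hermitian–definite pencil $B-\lambda A$, in which $A$ and $B$ are $n\times n$ Hermitian matrices and $A$ is positive definite. It includes the matrix means of Kubo and Ando (1980). Iannazzo (2016) computes weighted geometric means by a Cholesky factorization followed by a Schur decomposition.

Bini, Fasi, and Iannazzo (2025), cited below as BFI, treat general $f$. Their main result is a pair of forward error bounds, one for an algorithm based on $A^{1/2}$ and one for the Cholesky–Schur algorithm (BFI, eqs. (4.27) and (4.32)). Their proof follows the error through each intermediate matrix. It uses the Daleckiĭ–Kreĭn theorem, a componentwise error bound for triangular systems, and a norm inequality for Hadamard products.

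We prove both bounds, under the same model of arithmetic, without these tools (Theorem 5). By (1.1), any product $Yf(\widetilde\Lambda)Y^*$ is an exact value of $\varphi$, however inaccurate $Y$ and $\widetilde\Lambda$ may be. It is therefore enough to identify the pencil it belongs to and linearize once.

We take two devices from BFI: the error in the factor of $A$ is charged to $A$, and the computed eigenvector matrix is replaced by a nearby orthogonal one. The closest later work we know is by Bini and Iannazzo (2027), who propose SVD-based algorithms and give a mixed forward–backward analysis for functions of a single matrix. For backward errors of the Cholesky reduction as an eigenvalue method, see Davies, Higham, and Tisseur (2001).

Our starting point is the classical simultaneous diagonalization. Write $A^{-1/2}BA^{-1/2}=Q\Lambda Q^*$, with $Q$ unitary and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and set $X:=A^{1/2}Q$. By (1.1),

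$$A=XX^*,\qquad B=X\Lambda X^*,\qquad \varphi(A,B)=Xf(\Lambda)X^*. \tag{1.2}$$

The properties collected in Theorem 1 of BFI can be read off from these formulas.

**Theorem 1.** *Let $B-\lambda A$ be Hermitian–definite with eigenvalues $\lambda_1,\dots,\lambda_n\in\mathcal I$. Then:*

- (a) *$\varphi(A,B)=A^{1/2}f(A^{-1/2}BA^{-1/2})A^{1/2}=f(BA^{-1})A$;*
- (b) *$\varphi(P_1AP_2,P_1BP_2)=P_1\varphi(A,B)P_2$ for nonsingular $P_1,P_2$;*
- (c) *$\varphi(\alpha A,\alpha B)=\alpha\varphi(A,B)$ for complex $\alpha\ne0$;*
- (d) *$M^*\varphi(A,B)M=\varphi(I,\Lambda)=f(\Lambda)$ for some nonsingular $M$;*
- (e) *$\varphi(A,B)=Aq(A^{-1}B)$ if the polynomial $q$ interpolates $f$ at the $\lambda_i$. For $n=2$, this matrix is $f(\lambda_1)A$ if $\lambda_1=\lambda_2$, and otherwise it is*
$$\frac{\lambda_1f(\lambda_2)-\lambda_2f(\lambda_1)}{\lambda_1-\lambda_2}A+\frac{f(\lambda_1)-f(\lambda_2)}{\lambda_1-\lambda_2}B;$$
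- (f) *$\varphi(A,B)$ inherits any block diagonal structure common to $A$ and $B$;*
- (g) *$\varphi(A,B)$ is Hermitian if $f$ is real, and positive definite if $f$ is positive.*

*Proof.* Since $BA^{-1}=X\Lambda X^{-1}$, all three matrices in (a) equal $Xf(\Lambda)X^*$. Item (b) is (1.1) for the factors $P_1X$ and $X^*P_2$, and (c) is a special case. Items (d), with $M=X^{-*}$, and (g) are immediate from (1.2). So is (e), because $q(\Lambda)=f(\Lambda)$ and a line $q(x)=a+bx$ gives $aA+bB$. For (f), construct $X$ one block at a time. ∎

Section 2 fixes the notation. We linearize $\varphi$ in Section 3, prove the error bounds in Section 4, and conclude in Section 5.

## 2 Preliminaries

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\mu(A):=\|A\|\|A^{-1}\|$. We use the inequality $\|PCZ\|_F\le\|P\|\|C\|_F\|Z\|$ without comment. Any factorization $A=XX^*$ satisfies $\|X\|^2=\|A\|$ and $\|X^{-1}\|^2=\|A^{-1}\|$.

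From now on, $\mathcal I$ is open and contains the $\lambda_i$, and $f\in C^1(\mathcal I)$. The divided difference $f[x,y]:=(f(x)-f(y))/(x-y)$, with $f[x,x]:=f'(x)$, is then continuous. We set

$$F_{ij}:=f[\lambda_i,\lambda_j],\qquad G_{ij}:=f(\lambda_j)-\lambda_jF_{ij}.$$

For a nonsingular triangular $T$, the comparison matrix $M(T)$ has entries $|t_{ii}|$ on the diagonal and $-|t_{ij}|$ elsewhere. We set

$$\psi(T):=\frac{\|M(T)^{-1}\|_F}{\|T^{-1}\|},\qquad \omega(T):=\min\{\psi(T),\mu(T)\}.$$

Both quantities are at least 1 and are invariant under transposition.

The relations $\doteq$ and $\mathrel{\dot\le}$ hold up to $o(u)$ as the unit roundoff $u$ tends to zero, with $n$, $A$, $B$, and $f$ fixed. In a term of order $u$, a computed quantity may therefore be replaced by its limit.

## 3 Conditioning

The next lemma is a version for pencils of the Daleckiĭ–Kreĭn formula (Higham, 2008, Thm. 3.11). We prove it directly, by the familiar device of factoring $f(x)-f(\lambda)$.

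**Lemma 2.** *Let $X$ be as in (1.2). For Hermitian $H,K\to0$,*

$$\varphi(A+H,B+K)=\varphi(A,B)+D\varphi(A,B)[H,K]+o(\|[H\ K]\|_F),$$

*where*

$$D\varphi(A,B)[H,K]=X\bigl(G\circ(X^{-1}HX^{-*})+F\circ(X^{-1}KX^{-*})\bigr)X^*. \tag{3.1}$$

*Proof.* By Theorem 1(b), we may assume that $X=A=I$ and $B=\Lambda$. Put $f_j(x):=f[x,\lambda_j]$, so that $f(x)=f(\lambda_j)+f_j(x)(x-\lambda_j)$. Evaluate this identity at $C:=(\Lambda+K)(I+H)^{-1}$ and apply it to $(I+H)e_j$. By Theorem 1(a), the result is

$$\varphi(I+H,\Lambda+K)e_j=f(\lambda_j)(I+H)e_j+f_j(C)(K-\lambda_jH)e_j.$$

The matrix $C$ is similar, through $(I+H)^{1/2}\to I$, to a Hermitian matrix tending to $\Lambda$. Since $f_j$ is continuous, $f_j(C)\to f_j(\Lambda)=\operatorname{diag}(F_{1j},\dots,F_{nj})$. This gives the $j$th column of the claim. ∎

Hermitian matrices span $\mathbb C^{n\times n}$, so (3.1) is also the complex Fréchet derivative in arbitrary directions whenever that derivative exists. Let $\|D\varphi(A,B)\|_F$ be the norm of the map (3.1) induced by the Frobenius norm. The relative condition number is

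$$\operatorname{cond}(\varphi;A,B):=\frac{\|D\varphi(A,B)\|_F\,\|[A\ B]\|_F}{\|\varphi(A,B)\|_F}.$$

The Cauchy–Schwarz inequality, applied entrywise in (3.1), gives

$$\|D\varphi(A,B)\|_F\le\mu(A)\max_{i,j}\sqrt{|F_{ij}|^2+|G_{ij}|^2},$$

which implies eq. (3.9) of BFI.

Scaling the columns of $X$ changes neither summand of (3.1). If $B$ is positive definite, we may therefore use the factor $X\Lambda^{1/2}$ of $B$ in the first summand. The two summands then have norms at most $\mu(B)\max|G_{ij}|$ and $\mu(A)\max|F_{ij}|$. This is Lemma 4 of BFI, since $G_{ij}=\widehat f[1/\lambda_i,1/\lambda_j]$ for $\widehat f(x):=xf(1/x)$.

## 4 The square root and Cholesky–Schur algorithms

In this section $A$, $B$, and $f$ are real, as in the error analysis of BFI. The two algorithms have a common form.

> **Algorithm 1.** Evaluation of $\varphi(A,B)$ from a factor of $A$.
>
> 1. Compute $L$ such that $A=LL^*$.
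> 2. $S:=L^{-1}BL^{-*}$.
> 3. $S=:Q\Lambda Q^*$ (Schur decomposition).
> 4. Return $\Phi:=L\bigl(Qf(\Lambda)Q^*\bigr)L^*$.

The two versions analyzed in BFI differ only in Lines 1 and 2.

- In the *Cholesky version*, $L=R_A^*$, where $A=R_A^*R_A$ is the Cholesky factorization. Line 2 consists of two substitutions with $n$ right-hand sides.
- In the *square root version*, $L=A^{1/2}$. Line 2 computes the Cholesky factorization $L=R^*R$, then $V=R^{-1}$ by substitution, $W=VV^*$, and $S=(WB)W^*$.

BFI treat the computed $S$ as symmetric. If it is not, we average it with its transpose.

### 4.1 Background results

We use the standard model of binary floating-point arithmetic and two textbook bounds (Higham, 2002, eq. (3.13) and Thm. 10.5). A computed product satisfies

$$\|\operatorname{fl}(PZ)-PZ\|_F\mathrel{\dot\le}un\|P\|_F\|Z\|_F, \tag{4.1}$$

where each Frobenius norm on the right is at most $\sqrt n$ times the 2-norm. The computed Cholesky factor $\widetilde R$ of a positive definite $P$ satisfies

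$$\|\widetilde R^*\widetilde R-P\|_F\mathrel{\dot\le}u(n+1)\operatorname{trace}P\le un(n+1)\|P\|. \tag{4.2}$$

Our remaining assumptions are those of BFI.

- **A1.** The computed square root is symmetric and equals $A^{1/2}+O(u)$.
- **A2.** Given a symmetric $\widetilde S$, the eigensolver returns $\widetilde Q$ and a diagonal $\widetilde\Lambda$ such that, for some orthogonal $\check Q$,
$$\|\check Q\widetilde\Lambda\check Q^*-\widetilde S\|\le up(n)\|\widetilde S\|,\qquad \|\widetilde Q-\check Q\|\le u\gamma n.$$
The classical eigensolvers have this property, with $p(n)$ and $\gamma$ depending on the method (Drmač, 2020, Thm. 3.3).
- **A3.** At the computed eigenvalues, $|\operatorname{fl}(f(x))-f(x)|\le u\xi|f'(x)|$ for a constant $\xi$.

For triangular systems we count the contribution of each operation. Organizing rounding errors along the paths of a computation goes back to Bauer (1974) and Linnainmaa (1976). For the role of $M(T)$, see Higham (1995).

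**Lemma 3.** *Let $T$ be an $n\times n$ nonsingular triangular matrix. If $T^{-1}C$ is computed by substitution, with the same order of operations in every column, then*

$$\|\operatorname{fl}(T^{-1}C)-T^{-1}C\|_F\mathrel{\dot\le}un^2\omega(T)\|T^{-1}\|\|C\|.$$

*Proof.* We may take $T$ lower triangular. The rows $y_i$ of the solution are obtained from the rows $c_i$ of $C$ by

$$y_i=\Bigl(c_i-\sum_{j<i}t_{ij}y_j\Bigr)\Big/t_{ii}.$$

This takes $\sum_i(2i-1)=n^2$ operations on rows, all linear in $C$.

Fix one operation. There are vectors $v$ and $w$ such that its exact result is $v^*C$, and an error $\delta^*$ in that result changes the output by $w\delta^*$. Rounding gives $\|\delta\|\mathrel{\dot\le}u\|v\|\|C\|$, so this operation contributes at most $u\|wv^*\|_F\|C\|$ to first order. It remains to show that $\|wv^*\|_F\le\omega(T)\|T^{-1}\|$.

Expanding the recurrence writes each entry of $T^{-1}$ as a sum of signed monomials, one for each path from an input row to an output row. Their moduli add up to the corresponding entry of $M(T)^{-1}$. The matrix $wv^*$ collects the paths through the fixed operation. Hence $|wv^*|\le M(T)^{-1}$, and $\|wv^*\|_F\le\psi(T)\|T^{-1}\|$.

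Suppose next that the operation belongs to step $i$. Since $c_i=\sum_{j\le i}t_{ij}y_j$, each product or partial sum in this step is, up to sign, a sum of some of the $t_{ij}y_j$. An error in it acts, up to sign, as an error in $c_i$. The same holds for the quotient after scaling by $t_{ii}$. Thus $wv^*=\pm T^{-1}e_it^*T^{-1}$, where $t^*$ is row $i$ of $T$ with some entries set to zero. Hence $\|wv^*\|_F\le\mu(T)\|T^{-1}\|$. ∎

### 4.2 Rounding error analysis

From here on, $L$ denotes the *computed* factor, and

$$H:=LL^*-A.$$

By (4.2) or A1, $H=O(u)$, so $\|L\|^2\to\|A\|$ and $\|L^{-1}\|^2\to\|A^{-1}\|$. Apart from $H$, the choice of algorithm enters only through the number

$$\eta:=\sqrt n+\begin{cases}2n^2\omega(R_A)&\text{(Cholesky version)},\\[2pt] 2n(n+1)\mu(A)^{1/2}+4n^2\omega(R)+4n^2&\text{(square root version)},\end{cases}$$

where $R_A$ and $R$ are the Cholesky factors of $A$ and $A^{1/2}$.

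**Lemma 4.** *The matrix $\widetilde S$ computed on Line 2 satisfies*

$$\|\widetilde S-L^{-1}BL^{-*}\|_F\mathrel{\dot\le}u\eta\|A^{-1}\|\|B\|.$$

*Proof.* We add the first-order contributions, in units of $u\|A^{-1}\|\|B\|$. In the Cholesky version, each substitution contributes $n^2\omega(R_A)$ by Lemma 3.

In the square root version, the computed inverse satisfies

$$\|\widetilde W-L^{-1}\|_F\mathrel{\dot\le}u\|L^{-1}\|\bigl(n(n+1)\mu(A)^{1/2}+2n^2\omega(R)+n^2\bigr).$$

The first term comes from (4.2) and $(L+\Delta)^{-1}\doteq L^{-1}-L^{-1}\Delta L^{-1}$. The second comes from Lemma 3 for the two factors of $VV^*$, and the third from (4.1). This error enters $WBW^*$ twice, and each of the two products adds $n^2$.

Averaging does not increase the Frobenius distance from a symmetric matrix. Its own rounding error is at most $u\|S\|_F$ to first order, which adds $\sqrt n$. ∎

We can now prove the main result.

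**Theorem 5.** *Let $A$ and $B$ be real symmetric, with $A$ positive definite, and let $f$ be real and $C^1$ near the eigenvalues of $A^{-1}B$. Under the assumptions of Section 4.1, the output $\widetilde\Phi$ of either version of Algorithm 1 satisfies*

$$\|\widetilde\Phi-\varphi(A,B)\|_F\mathrel{\dot\le}\|D\varphi(A,B)\|_F\|H\|_F+\mathcal E_1+u\mu(A)\|B\|\max_{i,j}|F_{ij}|\,\bigl(\eta+\sqrt n\,p(n)\bigr), \tag{4.3}$$

*where*

$$\mathcal E_1:=u\|A\|\bigl((4n^{3/2}+2\gamma n)\|f(\Lambda)\|_F+\xi\|f'(\Lambda)\|_F\bigr).$$

*Proof.* Put $Y:=L\check Q$ and $E:=\check Q\widetilde\Lambda\check Q^*-L^{-1}BL^{-*}$. Lemma 4 and A2 give

$$\|E\|_F\mathrel{\dot\le}u\|A^{-1}\|\|B\|\bigl(\eta+\sqrt n\,p(n)\bigr). \tag{4.4}$$

Since $YY^*=A+H$ and $Y\widetilde\Lambda Y^*=B+LEL^*$, identity (1.1) gives, exactly,

$$Yf(\widetilde\Lambda)Y^*=\varphi(A+H,\,B+LEL^*). \tag{4.5}$$

The eigenvalues of this pencil are the diagonal entries of $\widetilde\Lambda$, so $\widetilde\Lambda\to\Lambda$ up to ordering.

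Line 4 evaluates the left-hand side of (4.5) with three kinds of error:

- each of its four products contributes $un^{3/2}\|A\|\|f(\Lambda)\|_F$, by (4.1);
- each of the two uses of $\widetilde Q$ in place of $\check Q$ contributes $u\gamma n\|A\|\|f(\Lambda)\|_F$, by A2;
- the evaluation of $f$ contributes $u\xi\|A\|\|f'(\Lambda)\|_F$, by A3.

Hence $\|\widetilde\Phi-Yf(\widetilde\Lambda)Y^*\|_F\mathrel{\dot\le}\mathcal E_1$.

Now apply Lemma 2 to the right-hand side of (4.5). With $U:=X^{-1}L$,

$$Yf(\widetilde\Lambda)Y^*-\varphi(A,B)\doteq D\varphi(A,B)[H,0]+X\bigl(F\circ(UEU^*)\bigr)X^*.$$

Since $UU^*=I+X^{-1}HX^{-*}\to I$, the last term has Frobenius norm at most $\|A\|\max|F_{ij}|\,\|E\|_F$ to first order. Inserting (4.4) proves (4.3). ∎

### 4.3 Comparison with the earlier bounds

Let $\sigma_n:=n^2+n+1$. In our notation, the bounds (4.27) and (4.32) of BFI have right-hand side

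$$\frac{\|\varphi(A,B)\|_F}{\|A\|_F}\operatorname{cond}(\varphi;A,B)\|H\|_F+\mathcal E_1+u\mu(A)\|B\|\|F\|_F\bigl(\chi+\sqrt n\,p(n)\bigr), \tag{4.6}$$

where

$$\chi=\begin{cases}2\sigma_n\psi(R_A)&\text{(Cholesky version)},\\[2pt] 2n(n+1)\mu(A)^{1/2}+4\sigma_n\psi(R)+4n^2&\text{(square root version)}.\end{cases}$$

Here we have replaced their factor $\zeta=1+O(u)$ by 1.

Each term of (4.3) is at most the corresponding term of (4.6). Indeed, $\|A\|_F\le\|[A\ B]\|_F$ and $\max|F_{ij}|\le\|F\|_F$, while $1\le\omega\le\psi$ gives $\eta\le\chi$. Theorem 5 therefore implies both bounds, and it weakens their hypothesis $f\in C^2$ to $f\in C^1$.

Moreover, $\omega(R_A)\le\mu(A)^{1/2}$, so $\eta$ is always smaller for the Cholesky version than for the square root version. The corresponding comparison in BFI depends on $\psi(R_A)$, which can be arbitrarily large.

**Remark 6.** We depart from two intermediate steps of BFI.

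First, their eq. (4.30) is derived from the componentwise bound $u\sigma_nM(T)^{-1}|B|$. Taking norms there gives $\|M(T)^{-1}\|_F\,\||B|\|$, and $\||B|\|$ can exceed the stated $\|B\|$ by a factor $\sqrt n$. Lemma 3 justifies the form with $\|B\|$.

Second, their side estimates of $\|H\|_F$, in eqs. (4.2), (4.28), and (4.29), use $\|A\|_F$ where the cited results give $\|A^{1/2}\|_F^2=\operatorname{trace}A$. We do not claim these estimates with $\|A\|_F$. The bounds (4.3) and (4.6) are expressed through $\|H\|_F$ itself and are unaffected.

## 5 Conclusions

Up to the rounding in their last line, both algorithms evaluate $\varphi$ exactly at the nearby pencil in (4.5). One linearization then gives both forward error bounds. The proof of Theorem 5 uses Lines 1 and 2 only through $H=O(u)$ and Lemma 4, so another implementation of those lines requires only a new value of $\eta$.

These are first-order upper bounds, and the last term of (4.3) still contains $\mu(A)$. They do not show that either algorithm is backward stable.

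## References

F. L. Bauer. Computational graphs and rounding error. *SIAM J. Numer. Anal.*, 11:87–96, 1974.

D. A. Bini, M. Fasi, and B. Iannazzo. Computing matrix functions associated with a Hermitian–definite pencil. arXiv:2510.16473, 2025.

D. A. Bini and B. Iannazzo. Algorithms for functions of positive definite matrices and definite pencils. arXiv:2612.44751, 2027.

P. I. Davies, N. J. Higham, and F. Tisseur. Analysis of the Cholesky method with iterative refinement for solving the symmetric definite generalized eigenproblem. *SIAM J. Matrix Anal. Appl.*, 23:472–493, 2001.

Z. Drmač. Numerical methods for accurate computation of the eigenvalues of Hermitian matrices and the singular values of general matrices. *SeMA J.*, 78:53–92, 2020. arXiv:2006.02753.

N. J. Higham. Stability of parallel triangular system solvers. *SIAM J. Sci. Comput.*, 16:400–413, 1995.

N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

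N. J. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

B. Iannazzo. The geometric mean of two matrices from a computational viewpoint. *Numer. Linear Algebra Appl.*, 23:208–229, 2016.

F. Kubo and T. Ando. Means of positive linear operators. *Math. Ann.*, 246:205–224, 1980.

S. Linnainmaa. Taylor expansion of the accumulated rounding error. *BIT*, 16:146–160, 1976.
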